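# Doubly Exponential vs. Logarithmic Stabilization of Multi-dimensional Blockchain Fees under Bounded Elasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

A blockchain that prices $m$ resources separately has to find $m$ new prices whenever demand changes. Kiayias, Koutsoupias, Panagiotakos and Zioga analyzed this delay when the resources have independent demands. We study transactions that consume several resources at once, in a deterministic large-market model with truthful, impatient users.

Suppose that the demand for every bundle has elasticity in $[1/4,4]$, and let $R$ be the ratio of the highest relevant price to the price floor. After a shock of constant size, one-dimensional EIP-1559 is approximately stable within $O(1)$ blocks. For $m\ge27$ and large $R$, multi-dimensional EIP-1559 can be congested in each of the first $\min\{R^{\Omega(1)},(\log R)^{2^{\Omega(m)}}\}$ blocks. For tip-maximizing producers and $m\le R$, we prove an upper bound of the same form on the time of the first approximately stable block.

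A different update rule avoids this slowdown. It assumes known positive lower and upper bounds on the elasticities, and solves one convex program on the consumption vectors of the previous block. Its stable allocation is that of multi-dimensional EIP-1559. If producers build maximal blocks, it ends congestion within $O(1)$ blocks of a constant-size shock, for every $m$, and it is approximately stable from block $O(\log(mR))$ on.

## 1 Introduction

Transactions compete for execution, bandwidth and storage. A protocol can merge these resources into one unit of gas with one base fee, or it can give each resource its own base fee. Kiayias, Koutsoupias, Panagiotakos and Zioga [11] describe this choice as a trade-off. Separate fees give more welfare once prices are stable. They also take longer to stabilize, and while the chain is congested the block producer faces a multi-dimensional knapsack problem.

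The stabilization analysis in [11] assumes that the demand for a resource depends only on its own price. The system then waits for the slowest of $m$ independent copies of EIP-1559. However, a user pays for a whole bundle, so the price of one resource also moves the demand for the others. This leaves two questions. How long does stabilization take when demands are coupled? And must a protocol accept a long transient to obtain the multi-dimensional allocation?

**Our Results.** We answer both questions in a deterministic large-market model with truthful, impatient users and bounded elasticities. Write $M^1$ and $M^m$ for one- and multi-dimensional EIP-1559, $K$ for the size of the shock, and $R$ for the price range. For elasticities in $[1/4,4]$, the mechanism $M^1$ is stable up to error $\varepsilon$ after $O(\log(K/\varepsilon))$ blocks (Proposition 1).

- *Congestion.* For the same elasticities, $m\ge27$ and large $R$, a shock of size $8$ can keep $M^m$ congested for $\min\{R^{\Omega(1)},(\log R)^{2^{\Omega(m)}}\}$ consecutive blocks (Theorem 1). Each transaction uses at most two resources, and producers may build any maximal blocks.

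- *Stabilization Time.* For the same elasticities and tip-maximizing producers, $M^m$ produces an $\varepsilon$-stable block within $\min\{O(mR\log R/\varepsilon^2),\,(m\log R/\varepsilon)^{O(4^m)}\}$ blocks (Theorem 2). For fixed $\varepsilon$ and large $m\le R$, the worst-case stabilization time is therefore
$$\min\big\{R^{\Theta(1)},\ (\log R)^{2^{\Theta(m)}}\big\}.$$

- *Adaptive Weights.* For any known, fixed, positive elasticity bounds, we give a mechanism $M^a$ with the stable allocation of $M^m$ (Theorem 3). With maximal blocks, congestion ends within $O(\log K)$ blocks and does not return. Usage exceeds no target by more than $\varepsilon$ after $O(\log(K/\varepsilon))$ blocks. These two bounds are those of $M^1$, and they depend on neither $m$ nor $R$. All blocks are $\varepsilon$-stable after $O(\log(mR/\varepsilon))$ blocks.

The lower bound is asymptotic, with large constants, and says nothing about two or three resources. The resources that it congests are cheap, so it does not imply a large welfare loss. The bounds for $M^a$ hold for every $m$.

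**Related work.** The closest work is [11], which also proposes adaptive gas weights and leaves their analysis open. Diamandis et al. [7] interpret fee updates as gradient methods on a convex dual. Angeris et al. [2] bound the time-averaged regret of these updates, and Crapis et al. [6] design fees by linear-quadratic control. Convergence analyses of tâtonnement with complements, such as [5], also use a convex potential. Cheap resources carry little weight in such a potential, which is why these guarantees are compatible with Theorem 1.

Other failures of fee dynamics have different causes: steep demand [13], cross-chain delays [17], and greedy block building [4]. Theorem 1 needs none of them. It builds on an effect reported in EIP-7918 [8]: when execution dominates the cost of a transaction, the demand for blobs hardly responds to the blob fee. Wu et al. [16] study related couplings by simulation. Amplification along a chain is known in control theory as string instability [14], and chained Chebyshev polynomials appear in Nesterov's hard instances for nonconvex optimization [10]. Anagnostides et al. [1] prove doubly exponential lower bounds for learning in potential games. Our dynamics have a convex potential.

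Mechanism $M^a$ is a majorization–minimization method [9]. Solving a surrogate market fitted to the current purchases goes back to Kelly [12]. Turan et al. [15] give a pricing method that never violates capacity, using a feasible start and sampled demand Jacobians. The new ingredients here are a kinked surrogate, which controls all resources at once, and a potential that contracts at a dimension-free rate.

**Organization.** Section 2 defines the model. Section 3 proves the lower bound for $M^m$, and Section 4 proves the upper bound. Section 5 presents $M^a$, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Blocks and demand

We scale each of the $m$ resources so that its target is $1$ and its block limit is $2$. Prices have a floor of $1$, so price vectors $r$ lie in $[1,\infty)^m$. Blocks are numbered from $0$.

Transactions are infinitesimal and belong to finitely many *classes*. Class $j$ has a nonzero consumption vector $c^j\in\mathbb R^m_{\ge0}$ and a demand curve $d_j>0$. In each block, $d_j(p)$ is the mass of its transactions with value at least $p$. Users bid truthfully and leave if they are not included. At prices $r$, class $j$ faces the fee $p_j=c^j\cdot r$, and the transactions that can pay their fee are *eligible*. Their total demand is
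$$D(r)=\sum_j c^j\,d_j(c^j\cdot r).$$

**Definition 1 (Regular market).** For $0<\lambda\le\Lambda$, a market is *$(\lambda,\Lambda)$-regular* if, for all $j$ and all $0<p\le p'$,
$$(p/p')^{\Lambda}\le d_j(p')/d_j(p)\le(p/p')^{\lambda}.$$
It has *range* $R\ge e$ if $D_i(r)\le1$ whenever $r_i\ge R$. Initial prices always lie in $[1,R]^m$, and we write $L=\ln R$.

Let $x\in[0,2]^m$ be the usage of a block. Resource $i$ is *saturated* if $x_i=2$, and the block is *congested* if some resource is saturated. As in [3], a block is *maximal* if every eligible transaction that it omits uses a saturated resource. A maximal block is congested exactly when some $D_i(r)\ge2$. Otherwise it contains all eligible transactions.

A *tip-maximizing* producer maximizes the total of value minus base fee, which is the allocation rule of [11]. When values have finite means, Lagrangian duality gives a vector $\tau\ge0$ with
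$$x=D(r+\tau),\qquad \tau_i>0\ \Rightarrow\ x_i=2, \tag{1}$$
and the block consists of the transactions eligible at prices $r+\tau$. In general we take this as the definition. Such blocks are maximal.

**Definition 2 (Stability).** Prices $r$ are *stable* if $D_i(r)\le1$ for all $i$, with equality whenever $r_i>1$. For $0<\varepsilon\le1/2$, a block is *$\varepsilon$-stable* if $x_i\le1+\varepsilon$ for all $i$, and $x_i\ge1-\varepsilon$ whenever $r_i>1+\varepsilon$. The *stabilization time* is the index of the first $\varepsilon$-stable block.

Stable prices are the minimizers of the convex function
$$\Phi(r)=\sum_i r_i-\sum_j\int_1^{c^j\cdot r}d_j(s)\,ds,\qquad \nabla\Phi(r)=\mathbf 1-D(r).$$
By the definition of range, a minimizer of $\Phi$ over $[1,R]^m$ is stable.

**Definition 3 (Shock).** The system starts from a *shock of size $K\ge2$* if its initial prices are stable for an earlier market with the same classes, whose demand curves are within a factor $K$ of the $d_j$ at every fee.

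### 2.2 The two mechanisms

The multi-dimensional mechanism $M^m$ updates each price by
$$r_i'=\max\Big\{1,\ r_i\Big(1+\frac{x_i-1}{8}\Big)\Big\}. \tag{2}$$
Its prices never exceed $9R/8$. The one-dimensional mechanism $M^1$ has gas weights $w>0$ and a gas target $T$. It is the case $m=1$, applied to the consumptions $w\cdot c^j/T$.

**Proposition 1.** *In a $(1/4,4)$-regular market with maximal blocks, after a shock of size $K$, $M^1$ has $O(\log K)$ congested blocks. All its blocks from $O(\log(K/\varepsilon))$ on are $\varepsilon$-stable.*

*Proof.* Total gas demand is again regular. Let $D,D'$ be its values in consecutive blocks.

- If $D\ge2$, then $1<D(8/9)^4\le D'\le D(8/9)^{1/4}$.
- If $1\le D<2$, then $1\le De^{-(D-1)/2}\le D'\le D(1+(D-1)/8)^{-1/4}$.
- If $D<1$, then $D'\le 2D/(1+D)\le1$. Either the new price is at the floor and is stable, or $D'\ge De^{(1-D)/32}$.

So $D$ never crosses $1$, and $|\ln D|$ falls by $\Omega(\min\{1,|\ln D|\})$ per block until the price is stable. Initially $|\ln D|\le\ln K$, unless the price is already stable. ∎

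The same bound holds for $M^m$ if every class uses a single resource. We show next that two resources per class change the answer.

## 3 Congestion after a shock

The main idea is to arrange resources in levels, each much cheaper than the one before. A transaction that uses a trace of an expensive resource and one unit of a cheap resource pays almost entirely for the former. The expensive price thus controls the demand for the cheap resource, and rule (2) integrates this demand into the cheap price. Suitable demand curves make each level oscillate polynomially faster than the previous one. Each level has three resources, a third of a period apart, so that some resource of the last level is always saturated.

**Theorem 1.** *There are absolute constants $\gamma>0$ and $R_0$ such that the following holds for all $m\ge27$ and $R\ge R_0$. There is a $(1/4,4)$-regular market of range $R$, in which each class uses at most two resources, and a shock of size $8$, after which each of the first*
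$$\min\big\{R^{\gamma},\ (\ln R)^{\gamma(8/7)^{m/3}}\big\}$$
*blocks of $M^m$ is congested, for every choice of maximal blocks.*

*Proof.* Fix an integer $n\ge1$ and put $\ell=n+5$. Let $\omega$ be a power of $1/2$ that is smaller than a suitable absolute constant. All implied constants are absolute. The resources are the pairs $(k,a)$ with level $-1\le k\le\ell+1$ and phase $a\in\{0,1,2\}$, so there are $3(n+8)$ of them. We call those of level $\ell+1$ the *sinks*.

**Step 1: parameters.** Put $\omega_k=\omega$ for $n\le k\le\ell$. For $k=n,\dots,1$, let $\omega_{k-1}$ be the largest power of $1/2$ that is at most $\omega_k^{8/7}$. Put $H=1/\omega_0$ and $N_k=\omega_k/\omega_{k-1}$ for $1\le k\le \ell$. Each $N_k$ is a power of two, and $N_k\le2\omega_k^{-1/7}$.

Define amplitudes $A_k$ and error budgets $\xi_k$ by
$$A_k=\tfrac23\omega_k^4,\quad \xi_k=\omega_k^8\qquad(0\le k\le n),$$
$$A_{n+s}=\tfrac23\omega^{4-0.8s},\quad \xi_{n+s}=\omega^{8-1.5s}\qquad(1\le s\le5).$$
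Also put $\xi_{-1}=\omega_0^{11}$, $\rho_k=\omega_k^{12}$ for $0\le k\le\ell$, and $\rho_{\ell+1}=\exp(-\omega^{-2})$. Then $\xi_k\le A_k\le A_\ell=2/3$ and $\xi_k\le\omega^{1/2}$ for $k\geq 0$. Moreover,
$$N_k^2A_k\omega_k/A_{k-1}=O(\omega^{1/7})\qquad(1\le k\le\ell), \tag{3}$$
$$\xi_{k-1}+\rho_k+\rho_{k+1}+A_k^2\omega_k^2=O(\omega^{1/7})\,\omega_k\xi_k\qquad(0\le k\le\ell). \tag{4}$$

To check (3), note that its left side is $N_k^6\omega_k\le64\omega_k^{1/7}$ for $k\le n$, and $\omega^{0.2}$ for $k>n$. For (4) with $k\le n$, we have $\omega_k\xi_k=\omega_k^9$, and the four terms are at most $\omega_k^{64/7}$, $\omega_k^{12}$, $(2\omega_k)^{21/2}$ and $\omega_k^{10}$. For $k=n+s$, we have $\omega_k\xi_k=\omega^{9-1.5s}$, and each term is at most $\omega^{9.5-1.5s}$.

**Step 2: a reference trajectory.** Define
$$u_{-1,a}(t)=0,\qquad u_{0,a}(t)=A_0(1-\omega_0)^t\cos(2\pi a/3),$$
$$u_{k,a}(t)=A_k\cos(\omega_kt+\psi_{k,a})\qquad(1\le k\le\ell).$$
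We will choose three equally spaced phases $\psi_{k,a}$ at each level, so that $\sum_au_{k,a}(t)=0$. We will also choose functions $\varphi_{k,a}:\mathbb R\to\mathbb R$, bounded by $2A_k\omega_k$ and $O(\omega^{1/7})$-Lipschitz, such that
$$u_{k,a}(t+1)=(1-\omega_k)u_{k,a}(t)+\varphi_{k,a}\big(u_{k-1,a}(t)\big) \tag{5}$$
for $0\le k\le\ell$ and $0\le t\le H$.

Take $\varphi_{0,a}=0$. For $k\ge1$, write $A_k(e^{\mathrm i\omega_k}-1+\omega_k)=F_ke^{\mathrm i\beta_k}$, where $0\le F_k\le2A_k\omega_k$. Then (5) requires
$$\varphi_{k,a}(u_{k-1,a}(t))=F_k\cos(\omega_kt+\psi_{k,a}+\beta_k).$$

For $k=1$, put $\psi_{1,a}=2\pi a/3$. The points $u_{0,a}(t)$, $0\le t\le H$, are monotone in $t$ and at least $A_0\omega_0/8$ apart. Interpolate the required values linearly, and extend by constants. The slope is at most $8F_1N_1/A_0$.

For $k\ge2$, let $C_N$ be the Chebyshev polynomial, so that $C_N(\cos\theta)=\cos N\theta$ and $|C_N'|\le N^2$ on $[-1,1]$. Put
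$$\psi_{k,a}=N_k\psi_{k-1,a}-\beta_k,\qquad \varphi_{k,a}(q)=F_k\,C_{N_k}(q/A_{k-1})\quad\text{for }|q|\le A_{k-1},$$
and extend by constants. The slope is at most $F_kN_k^2/A_{k-1}$. The phases remain equally spaced because $3\nmid N_k$. In both cases (3) gives the Lipschitz bound.

**Step 3: the market.** Define price scales by $P_{\ell+1}=1$ and $P_{k-1}=P_k/\rho_k^2$. Let $\mathbf e_{k,a}$ be the unit vector of resource $(k,a)$, and put $\omega_{-1}=1/8$. Each class has a reference fee $\bar p$, and we give its demand as a function of $q=\ln(p/\bar p)$.

| Class | Consumption | $\bar p$ | Demand for $\lvert q\rvert\le0.7$ |
|---|---|---|---|
| own $(k,a)$, $-1\le k\le\ell$ | $\mathbf e_{k,a}$ | $P_k$ | $8\omega_k(1-q)$ |
| link $(k,a,b)$, $0\le k\le\ell$, $b\in\{0,1,2\}$ | $\mathbf e_{k,a}+\rho_k\mathbf e_{k-1,b}$ | $\rho_kP_{k-1}$ | $\frac{1-8\omega_k}{3}(1-q)+8\cdot\mathbf 1_{a=b}\,\varphi_{k,a}(q)$ |
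| sink $a$ | $\mathbf e_{\ell+1,a}+\rho_{\ell+1}\mathbf e_{\ell,a}$ | $\rho_{\ell+1}P_\ell$ | $2.01\,e^{-4(q+1/3)}$ |

Outside this interval, continue each curve with elasticity $2$. Inside it, the own and link classes have elasticity $(1+O(\omega^{1/7}))/(1-q)$, and the sink classes have elasticity $4$. So the market is $(1/4,4)$-regular, and its values have finite means.

Write $y_{k,a}=\ln(r_{k,a}/P_k)$. We start with $y_{k,a}(0)=u_{k,a}(0)$ for $k\le\ell$, and with the sinks at price $1$.

**Step 4: prices follow the trajectory.** We show by induction that, for $t\le H$ and an absolute constant $C_0$,
$$|y_{k,a}(t)-u_{k,a}(t)|\le\xi_k\quad(k\le\ell),\qquad \ln r_{\ell+1,a}(t)\le C_0/\omega. \tag{6}$$

Assume (6) up to time $t$. An own class has $q=y_{k,a}$. The link $(k,a,b)$ has
$$q=\ln\big(e^{y_{k-1,b}}+\rho_ke^{y_{k,a}}\big)=u_{k-1,b}+O(\xi_{k-1}+\rho_k).$$
The sink class $a$ has $q=\ln(e^{y_{\ell,a}}+\rho_{\ell+1}r_{\ell+1,a})=u_{\ell,a}+O(\omega^{1/2})$. All these values lie in $[-0.7,0.7]$, and all demands are $O(1)$.

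Consider a resource $(k,a)$ with $0\le k\le\ell$. The classes of level $k+1$ demand $O(\rho_{k+1})$ of it. The linear terms of its three links cancel, because $\sum_bu_{k-1,b}=0$. Hence
$$\frac{D_{k,a}-1}{8}=-\omega_ky_{k,a}+\varphi_{k,a}(u_{k-1,a})+O(\xi_{k-1}+\rho_k+\rho_{k+1})=O(A_k\omega_k). \tag{7}$$
Similarly, $D_{-1,a}=1-y_{-1,a}+O(\rho_0)$. So only sinks can be saturated, and a maximal block omits only transactions of sink classes. Omitting them affects only the $O(\rho_{\ell+1})$ term, so the same formulas hold for the usage $x$.

The price floor does not bind at these levels. Combining (2), (5), (7) and $\ln(1+z)=z+O(z^2)$ gives
$$|y_{k,a}(t+1)-u_{k,a}(t+1)|\le(1-\omega_k)\xi_k+O(\xi_{k-1}+\rho_k+\rho_{k+1}+A_k^2\omega_k^2).$$
By (4), this is at most $\xi_k$. At level $-1$, the new error is at most $\frac78\xi_{-1}+O(\rho_0+\xi_{-1}^2)\le\xi_{-1}$.

We turn to the sinks. With $\theta_a=\omega t+\psi_{\ell,a}$, the demand for sink $a$ is
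$$\big(2.01+O(\omega^{1/2})\big)\exp\big(-\tfrac83(\cos\theta_a+\tfrac12)\big). \tag{8}$$
Its usage is therefore at most $1.01f(\theta_a)$, where $f(\theta)=2\min\{1,\exp(-\frac83(\cos\theta+\frac12))\}$. We have $\cos\theta+\frac12\ge\frac{\sqrt3}{2}(\frac{2\pi}3-\theta)$ on $[\frac\pi3,\frac{2\pi}3]$, and $\cos\theta+\frac12\ge1$ on $[0,\frac\pi3]$. So the mean of $f$ over a period is at most
$$\frac23+\frac2\pi\Big(\frac{\sqrt3}4+\frac\pi3e^{-8/3}\Big)<0.989.$$
Since $f$ is Lipschitz, the usage of a sink over any $s$ consecutive blocks up to time $t$ is at most $(0.999+O(\omega))s+O(1/\omega)\le s+O(1/\omega)$. Rule (2) gives $\ln r'\le\max\{0,\ln r+(x-1)/8\}$. Summing from the last time at which the price was $1$ yields $\ln r_{\ell+1,a}(t+1)\le C_0/\omega$. This completes the induction.

At every time, one of the three angles has $\cos\theta_a\le-1/2$. By (8), the demand for that sink exceeds $2$. Thus all blocks up to $H$ are congested.

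**Step 5: the shock.** By (8), each sink has initial demand below $8$. Divide the sink demand curves by $8$. Then, for $k=\ell,\dots,-1$ in turn, multiply the own and link curves of each resource $(k,a)$ by the factor $1+O(\omega)$ that makes its initial demand exactly $1$. This does not affect the resources of higher index $k$. The initial prices are stable for the resulting market, so the shock has size at most $8$.

**Step 6: the range.** Suppose some resource has price at least $CP_{-1}$, where $C$ is a large absolute constant. At most seven classes use it. Each has fee at least $C\bar p$, and hence demand $O(1/C^2)$. So the market has range $CP_{-1}$, and
$$\ln(CP_{-1})=O(1)+2\omega^{-2}+24\sum_{k=0}^{\ell}\ln(1/\omega_k)\le2\omega^{-2}+O(\ln H).$$

Given a large $R$, choose $\omega$ with $L^{1/3}\le1/\omega\le2L^{1/3}$. There is an absolute $\gamma_0>0$ such that $H\le R^{\gamma_0}$ implies $CP_{-1}\le R$. As a function of $n$, the horizon satisfies
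$$H(1)\le R^{\gamma_0},\qquad H(n+1)\le H(n)^2,\qquad H(n)\ge L^{(8/7)^n/3}.$$
Take the largest $n\le m/3-8$ with $H(n)\le R^{\gamma_0}$, and leave any remaining resources unused at price $1$. Either $H\ge R^{\gamma_0/2}$ or $n=\lfloor m/3\rfloor-8$. The theorem follows. ∎

**Remark 1.** The proof also applies to the exponential rule $r_i'=\max\{1,r_ie^{(x_i-1)/8}\}$.

**Remark 2.** Only level $0$ limits the horizon. Set $u_{0,a}=0$, and in block $t$ replace $\varphi_{1,a}$ by the constant $F_1\cos(\omega_1t+\psi_{1,a}+\beta_1)$. The induction then continues for all $t$. So fluctuations of relative size $O(F_1)=O(H^{-4})$ in three demand curves keep $M^m$ congested forever.

## 4 Stabilization time

We now show that the cascade of Section 3 is essentially the worst case. The idea is that, in a long window of blocks, some expensive resource is nearly constant on a polynomially shorter window. We freeze that resource and repeat the argument on the others.

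**Theorem 2.** *Consider $M^m$ in a $(1/4,4)$-regular market of range $R$, with tip-maximizing producers. There is an absolute constant $C$ such that:*

1. *at most $CmRL/\varepsilon^2$ blocks fail to be $\varepsilon$-stable;*
2. *every window of at least $(CmL/\varepsilon)^{4^m}$ consecutive blocks contains an $\varepsilon$-stable block.*

We first prove two lemmas under the hypotheses of the theorem.

**Lemma 1.** *Let the price vectors $z,z'$ agree outside $J\subseteq[m]$, and suppose $D_i(z)+D_i(z')\le B$ for all $i\in J$. Then, for $w\in\{z,z'\}$,*
$$\sum_{i\in J}(z_i'-z_i)\big(D_i(z)-D_i(z')\big)\ge\frac1{4B}\sum_{i\in J}w_i\big(D_i(z)-D_i(z')\big)^2.$$

*Proof.* Let $p_j,p_j'$ be the two fees of class $j$. Let $\bar d_j$ be the larger of its two demands, and let $g_j\ge0$ be their difference. The left side equals $\sum_j|p_j-p_j'|g_j$. Regularity and Bernoulli's inequality give
$$|p_j-p_j'|\ge\max\{p_j,p'_j\}\,\frac{g_j}{4\bar d_j}\ge\frac{g_j}{4\bar d_j}\sum_{i\in J}c_i^jw_i.$$
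By Cauchy–Schwarz, $(D_i(z)-D_i(z'))^2\le B\sum_jc_i^jg_j^2/\bar d_j$ for $i\in J$. Combining the two bounds proves the lemma. ∎

Fix a partition $[m]=I\cup J$ and prices $\bar r_I$ for the resources in $I$. Let $r^*$ equal $\bar r_I$ on $I$ and minimize $\Phi$ over $[1,R]^J$ in the other coordinates. Put $x^*=D(r^*)$. For $i\in J$ we have $x_i^*\le1$, with equality if $r_i^*>1$. Define
$$V_i(s)=s+r_i^*\ln(r_i^*/s),\qquad V(r)=\sum_{i\in J}V_i(r_i),\qquad w_i=r_i+r_i^*,\qquad S=\sum_{i\in J}w_i.$$
Since $V_i(s)\ge\max\{r_i^*,(1-1/e)s\}$, we have $S/3\le V(r)\le LS$. Let $\Delta_i=|\ln(r_i'/r_i)|$ be the movement of price $i$ in one block.

**Lemma 2.** *Suppose that no resource in $I$ is saturated, and that $|\ln(r_i/\bar r_i)|\le\delta$ for $i\in I$, where $\delta$ is below a suitable absolute constant. Then*
$$V(r')\le V(r)+O(\delta S)-\Omega\Big(\sum_{i\in J}w_i\Delta_i^2\Big).$$

*Proof.* All sums range over $J$. Put $\zeta_i=x_i-x_i^*\in[-1,2]$ and $r_i''=\max\{1,r_i(1+\zeta_i/8)\}$.

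If $x_i^*=1$, then $r_i''=r_i'$. Otherwise $r_i^*=1$ and $1\le r_i'\le r_i''$. In that case $V_i(e^y)=e^y-y$ is nondecreasing on $[\ln r_i',\ln r_i'']$, with second derivative at least $r_i'\ge7w_i/16$. In both cases,
$$V_i(r_i')\le V_i(r_i'')-\tfrac15w_i\ln^2(r_i''/r_i'). \tag{9}$$
The function $V_i$ decreases on $(0,1]$, and $s-\ln(1+s)\le4s^2/7$ for $s\ge-1/8$. Hence
$$8\big(V_i(r_i'')-V_i(r_i)\big)\le(r_i-r_i^*)\zeta_i+r_i^*\zeta_i^2/14. \tag{10}$$

Take $\tau$ from (1). It vanishes on $I$, and $\tau_i>0$ implies $\zeta_i\ge1$. Let $z$ equal $r+\tau$ on $J$ and $\bar r_I$ on $I$. By regularity, $D_i(z)=x_i+O(\delta)$. Apply Lemma 1 to $z$ and $r^*$ with $B=3+O(\delta)$. Averaging its two conclusions with weights $1/14$ and $13/14$ gives
$$\sum(z_i-r_i^*)\zeta_i\le-\frac1{168}\sum(z_i+13r_i^*)\zeta_i^2+O(\delta)\Big(S+\sum\tau_i\Big).$$
Also $\sum(r_i-z_i)\zeta_i\le-\sum\tau_i$, which absorbs the term $O(\delta)\sum\tau_i$. The right sides of (10) therefore sum to at most $-\frac1{168}\sum w_i\zeta_i^2+O(\delta S)$. The lemma follows from (9) and $\Delta_i\le|\zeta_i|/7+\ln(r_i''/r_i')$. ∎

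*Proof of Theorem 2.* By (2), a block that is not $\varepsilon$-stable has $\Delta_i>\varepsilon/16$ for some $i$. For the first claim, sum Lemma 2 over time with $I=\emptyset$ and $\delta=0$. Since $w_i\ge1$, we get $\sum_t\sum_i\Delta_i^2=O(mRL)$.

For the second claim, call a set $I$ *quiet* on a window of $W$ blocks if $\sum_t\Delta_i\le1/W$ over the window for each $i\in I$. Let $W'$ exceed a suitable absolute constant, and let $W\ge C_1m^3L^2W'^4$ for a large constant $C_1$. We show that if $I\ne[m]$ is quiet on a window of length $W$, then a larger set is quiet on a subwindow of length $W'$.

No resource of $I$ is saturated in the window, since saturation gives $\Delta_i=\ln(9/8)$. Apply Lemma 2 with $\delta=1/W$, taking $\bar r_I$ from the first block. With shares $s_i=w_i/S$, it gives
$$\ln V(r')-\ln V(r)\le O(1/W)-\Omega\Big(\frac1L\sum_{i\in J}s_i\Delta_i^2\Big).$$
As $0\le\ln V=O(mL)$, we have $\sum_t\sum_{i\in J}s_i\Delta_i^2=O(mL^2)$ over the window. On some subwindow of length $W'$, this sum is $O(mL^2W'/W)$. By Cauchy–Schwarz, on that subwindow,
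$$\sigma:=\sum_t\sum_{i\in J}s_i\Delta_i=O\big(\sqrt m\,LW'/\sqrt W\big)\le\frac1{8mW'}.$$

In one block, $w_i$ changes by at most $2w_i\Delta_i$, so the share vector changes by at most $4\sum_is_i\Delta_i$ in $\ell_1$ norm. Some $i\in J$ has share at least $1/m$ at the start of the subwindow. Its share therefore stays at least $1/(2m)$, and $\sum_t\Delta_i\le2m\sigma\le1/W'$. So $I\cup\{i\}$ is quiet on the subwindow.

Start from $I=\emptyset$ and apply this step $m$ times, ending with a window of length $\lceil C_2/\varepsilon\rceil$ for a large constant $C_2\ge16$. All resources are quiet there, so all its blocks are $\varepsilon$-stable. Unrolling the recursion shows that an initial length of $(CmL/\varepsilon)^{4^m}$ suffices. ∎

**Corollary 1.** *Fix $\varepsilon\le1/2$, and let $m\le R$ be sufficiently large. Over $(1/4,4)$-regular markets of range $R$ with tip-maximizing producers, the worst-case stabilization time of $M^m$ lies between*
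$$\min\big\{R^{\Omega(1)},(\log R)^{2^{\Omega(m)}}\big\}\qquad\text{and}\qquad\min\big\{R^{O(1)},(\log R)^{2^{O(m)}}\big\}.$$

## 5 Adaptive weights

The cascade arises because $M^m$ changes each price without regard to the other resources that the same transactions use. A block records this information, and our mechanism uses it.

View a price vector as one base fee times a vector of gas weights. During congestion, the mechanism freezes the weights and raises the base fee, as $M^1$ does. Otherwise the block reveals one point of every demand curve. The mechanism draws a surrogate curve through each point and moves to the stable prices of the surrogate market.

**Definition 4 (Mechanism $M^a$).** Given $0<\lambda\le\Lambda$, put $\kappa=\lambda/\Lambda$ and
$$g(z)=\begin{cases}z^{\Lambda}&\text{if }z\le1,\\ z^{\Lambda/\kappa}&\text{if }z\ge1.\end{cases}$$
The block limits, payments and burning are those of $M^m$. After a block with prices $r$:

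- If the block is congested, set $r'=\frac98r$.
- Otherwise, let $b_j$ be the included mass of class $j$, and let $p_j=c^j\cdot r$. Choose $r'\in[1,\infty)^m$ to minimize
$$\sum_ir_i'-\sum_jb_j\int_{p_j}^{c^j\cdot r'}g(p_j/s)\,ds. \tag{11}$$
Keep $r$ if it is a minimizer, and otherwise break ties arbitrarily.

The objective is convex, differentiable and coercive. It is a sum over the included transactions, so the protocol needs neither their bids nor a list of classes. Its gradient at $r$ is $\mathbf 1-x$. Thus $M^a$ and $M^m$ have the same fixed points, namely the stable prices.

**Theorem 3.** *Consider $M^a$ in a $(\lambda,\Lambda)$-regular market of range $R$, with maximal blocks. Suppose that initially $D_i(r)\le K$ for all $i$, where $K\ge2$, as holds after a shock of size $K$. Put $t_0=\lceil\lambda^{-1}\log_{9/8}K\rceil$.*

1. *No block from $t_0$ on is congested. After the first uncongested block, congestion does not return even if the curves change over time, provided that they stay regular and grow by a factor of at most $1+\kappa/2$ per block.*
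2. *From block $t_0+\lceil\kappa^{-1}\ln(1/\varepsilon)\rceil$ on, $x_i\le1+\varepsilon$ for all $i$.*
3. *From block $O\big(\kappa^{-2}\log((\Lambda+1)mR/\varepsilon)\big)$ on, every block is $\varepsilon$-stable.*
4. *The fee and the included mass of every class converge to their values in the stable state of $M^m$.*

*Proof.* Each congested block multiplies every demand by at most $(8/9)^\lambda$. So an uncongested block occurs by time $t_0$. One also occurs by time $\lceil\log_{9/8}R\rceil$, when all prices would have reached $R$.

Consider an uncongested block, so that $b_j=d_j(p_j)$. Write $p_j'=c^j\cdot r'$ and $\hat b_j=b_jg(p_j/p_j')$, and put $\hat x=\sum_jc^j\hat b_j$. The optimality conditions of (11) say that
$$\hat x\le\mathbf 1,\qquad (r'-\tilde r)\cdot(\mathbf 1-\hat x)\le0\quad\text{for all }\tilde r\ge\mathbf 1. \tag{12}$$
We drop the index $j$ when discussing one class.

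**Step 1: excess usage contracts.** Put $z=p/p'$. Regularity gives $d(p')\le bz^\lambda$ if $z\le1$, and $d(p')\le bz^\Lambda$ if $z\ge1$. The kink in $g$ is chosen so that both bounds read
$$d(p')\le b^{1-\kappa}\hat b^{\kappa}\le(1-\kappa)b+\kappa\hat b.$$
Summing over classes and using (12), we obtain
$$D_i(r')-1\le(1-\kappa)(x_i-1)\qquad\text{for all }i.$$
Since $x_i<2$, we have $D_i(r')\le2-\kappa$. Moreover $(1+\kappa/2)(2-\kappa)<2$. This proves the first two claims.

**Step 2: a potential contracts.** Fix stable prices $r^*\in[1,R]^m$, with fees $p_j^*$. Define
$$\Gamma(r)=\Phi(r)-\Phi(r^*),\qquad h_j(p)=\int_0^{p_j^*}d_j(s)\max\{0,\ln(s/p)\}\,ds,$$
$$\Psi(r)=\Gamma(r)+\kappa^2\Lambda\sum_jh_j(c^j\cdot r).$$
The terms $h_j$ measure progress when a fee lies far below its stable value, where $\Gamma$ may barely change. We claim that
$$\Psi(r')\le(1-\kappa^2)\Psi(r). \tag{13}$$

By (12), for every $\tilde r\ge\mathbf 1$,
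$$\Phi(r')-\Phi(\tilde r)\le\sum_j\int_{c^j\cdot\tilde r}^{p_j'}\big(\hat b_j-d_j(s)\big)\,ds.$$
Average the cases $\tilde r=r$ and $\tilde r=r^*$, with weights $1-\kappa^2$ and $\kappa^2$. This gives
$$\Gamma(r')-(1-\kappa^2)\Gamma(r)\le\sum_jY_j,\qquad Y=\kappa^2U-(1-\kappa^2)Q,$$
where
$$Q=\int_p^{p'}(d(s)-\hat b)\,ds,\qquad U=\int_{p'}^{p^*}(d(s)-\hat b)\,ds.$$
Regularity gives $\hat b\le d(p')$ when $p'\ge p$, and $\hat b\ge d(p')$ when $p'\le p$. Since $d$ is decreasing,
$$Q\ge|p'-p|\,|d(p')-\hat b|\ge0. \tag{14}$$

To prove (13), it suffices to show for each class that
$$Y\le\kappa^2\Lambda\big((1-\kappa)h(p)-h(p')\big). \tag{15}$$

*Case $p'\le p^*$.* We always have $\hat b\ge d(p)(p/p')^\Lambda$. So, for $s\in[p',p^*]$,
$$d(s)-\hat b\le d(s)\ln\frac{d(s)}{\hat b}\le d(s)\Big[\ln\frac{d(s)}{d(p)}+\Lambda\ln\frac sp\Big]-\Lambda d(s)\ln\frac s{p'}.$$
By regularity, the bracket is at most $(\Lambda-\lambda)\ln(s/p)$ if $s\ge p$, and at most $0$ if $s\le p$. Integrating gives $U\le(\Lambda-\lambda)h(p)-\Lambda h(p')$. Together with (14), this yields (15).

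In the remaining two cases $h(p')=0$, so it is enough to prove $Y\le0$.

*Case $p'>p^*$ and $p'\ge p$.* For $s\le p'$ we have $\hat b\le d(p')\le d(s)$. Hence $U\le0$ and $Y\le0$.

*Case $p^*<p'<p$.* Put $s_0=p(p'/p)^{1/\kappa^2}\le p'$. Then $d(s_0)\ge b(p/s_0)^\lambda=\hat b$. In $U=\int_{p^*}^{p'}(\hat b-d(s))\,ds$, the integrand is therefore nonpositive for $s\le s_0$. It is at most $\hat b-d(p')$ throughout. Bernoulli's inequality gives $p'-s_0\le(\kappa^{-2}-1)(p-p')$. By (14), $U\le(\kappa^{-2}-1)Q$, which is $Y\le0$.

This proves (15), and hence (13).

**Step 3: from the potential to stability.** At the first uncongested block, all prices are at most $\frac98R^2$. Convexity and $|1-x_i|\le1$ give $\Gamma(r)\le\frac98mR^2$. For $s\ge p$ we have $d(s)\ln(s/p)\le b(p/s)^\lambda\ln(s/p)\le b/(e\lambda)$. Thus
$$\sum_jh_j(p_j)\le\frac{x\cdot r^*}{e\lambda}\le\frac{2mR}{e\lambda},$$
and $\Psi\le2mR^2$. By (13), $t$ blocks later we have $\Gamma\le2mR^2e^{-\kappa^2t}$.

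Suppose that an uncongested block has $r_i>1+\varepsilon$ and $x_i<1-\varepsilon$. Lower $r_i$ by $\varepsilon'=\varepsilon/(2\Lambda+2)$. This respects the floor, and every fee keeps at least a $1-\varepsilon'$ fraction of its value. Along the way,
$$D_i\le(1-\varepsilon)(1-\varepsilon')^{-\Lambda}\le1-\varepsilon/2.$$
So $\Phi$ falls by at least $\varepsilon\varepsilon'/2$, which forces $\Gamma(r)\ge\varepsilon^2/(4\Lambda+4)$. This is impossible once $t>\kappa^{-2}\ln(8(\Lambda+1)mR^2/\varepsilon^2)$. Together with Step 1, this proves the third claim.

Finally,
$$\Gamma(r)=\sum_j\int_{p_j^*}^{p_j}\big(d_j(p_j^*)-d_j(s)\big)\,ds+(r-r^*)\cdot\big(\mathbf 1-D(r^*)\big),$$
and every term is nonnegative. Each $d_j$ is continuous and strictly decreasing, so $\Gamma\to0$ implies $p_j\to p_j^*$ and $d_j(p_j)\to d_j(p_j^*)$. ∎

**Remark 3.** In an uncongested block the producer includes every eligible transaction. So the knapsack problem studied in [11] arises in at most $t_0$ blocks of $M^a$, and any maximal solution suffices there. With $(\lambda,\Lambda)=(1/4,4)$, this bound is an absolute constant on the instances of Theorem 1.

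## 6 Conclusions and Open Questions

In the model studied here, coupled demand can make per-resource EIP-1559 far slower than an analysis of independent resources suggests. The delay is a property of the update rule. A rule that reads the bundles in each block reaches the same allocation and clears congestion within the same bound as a single base fee.

**A practical version of $M^a$.** The mechanism keeps all $m$ block limits, so it differs from the single gas limit proposed in [11]. It needs valid elasticity bounds and an exact solution of (11), and it does not cap the change of a fee between blocks. We have not analyzed rounding, sampling noise, patient users, or producers who add transactions to influence later prices.

**Sharper bounds.** Theorems 1 and 2 leave open the base of the inner exponential, and the exact behavior of $M^m$ with two or three resources. It is also open whether the $\log R$ term in the third part of Theorem 3 is necessary for every update rule.
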